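# A Short Proof of Finite Convergence to Supremal Relatively Observable Sublanguages in the Regular Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Zhang and Wonham characterized the supremal relatively observable sublanguage of a specification $C$, in a plant with marked behavior $M\supseteq C$, as the largest fixpoint of an operator on languages. Their main theorem concerns regular $M$ and $C$ over a finite event set $\Sigma$. It states that iterating the operator from $C$ reaches this sublanguage in finitely many steps, and that the result has at most $n2^n+1$ Nerode classes, where $n$ is the product of the numbers of Nerode classes of $M$ and $C$. We give a short, self-contained proof. The iteration is bounded above by a second one, every term of which obeys the size bound. Under the same assumptions, the argument bounds the number of iterations by $(|\Sigma|+1)n2^n$, and it extends to controllability when the ambient language is held fixed. An example shows that the support property used in the arXiv version of the original proof can fail.

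**Keywords:** supervisory control, partial observation, relative observability, regular language, finite convergence.

## I. Introduction

In [1] Cai, Zhang and Wonham introduced *relative observability* for discrete-event systems under partial observation. Unlike observability [4], this property is preserved by unions, so every specification has a supremal relatively observable sublanguage. In [2] they defined an operator $\Omega$ whose largest fixpoint is that sublanguage. Their main result [2, Theorem 1] asserts, for regular languages, finite convergence of the iteration of $\Omega$ and an exponential bound on the size of the limit. The proof follows the Nerode relation through each stage of $\Omega$. It imports from [5] a convergence theorem for the *support* relation, identities for a powerset operation on equivalence relations, and an estimate for the Nerode relation of a supremal normal sublanguage.

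In this paper we prove the full theorem without these tools. The operator $\Omega$ enforces the two conditions of relative observability one after the other. We compare it with an operator $\Phi$ that tests both against the same language. The iterates of $\Omega$ lie between the supremal sublanguage and the iterates of $\Phi$, so only $\Phi$ has to be analyzed. The analysis rests on one observation: if a prefix survives an application of $\Phi$, then all its lookalikes in $\overline C$ *that end in an observable event* were present before that application. The only outside fact needed for the theorem is the Myhill–Nerode theorem.

Several ingredients come from earlier work. Proving termination by bounding the Nerode classes of all iterates goes back to Wonham and Ramadge [6]. Pairing a state with a set of lookalike states is the device of Cho and Marcus [7]. Closest to our argument is Algorithm 1 of [1], which repeatedly deletes transitions and markings from an automaton refined in this way. Our $\Phi$ is a language counterpart of one pass of that algorithm, and our iteration count is modeled on its termination argument. Alves, Carvalho and Basilio [3] later gave a more efficient automaton-based algorithm. Such algorithms also yield regularity and exponential size bounds, but they concern sequences of automata rather than the iterates of $\Omega$. The general iteration schemes of Lin and Su [8] are proved correct on the assumption that they terminate.

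The passage to $\Phi$ also closes a gap. The support property asserted for the iterates of $\Omega$ in [2, Proposition 4] fails for a specification with six strings. All our references to [2] are to the arXiv version; we have not consulted its journal version or the text of [3].

Section II defines and compares the two operators. Section III proves the main theorem and then bounds the number of iterations. Section IV adds controllability, Section V gives the example, and Section VI concludes.

## II. Characterization of Relative Observability and its Supremal Element

This section recalls the definitions of [1], [2] and reduces the convergence of $\Omega$ to that of $\Phi$. Regularity is not yet assumed.

### A. Relative Observability and the Operator $\Omega$

Let $\Sigma$ be a finite event set and $\Sigma_o\subseteq\Sigma$ its observable part. The projection $P:\Sigma^*\to\Sigma_o^*$ erases the unobservable events. We write $\epsilon$ for the empty string, $r\le s$ when $r$ is a prefix of $s$, and $\overline L$ for the set of prefixes of strings in $L$. The set of *lookalikes* of strings in $L$ is $[L]:=P^{-1}P(L)$. For a single string we write $\bar s$ and $[s]$.

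Fix languages $C\subseteq M\subseteq\Sigma^*$ and put $N:=\overline C\cap M$. A language $K\subseteq C$ is *$C$-observable* if, for all $r\in\Sigma^*$ and $x\in[r]\cap\overline C$,

- (i) for every $\sigma\in\Sigma$, if $r\sigma\in\overline K$ and $x\sigma\in\overline M$, then $x\sigma\in\overline K$;
- (ii) if $r\in K$ and $x\in M$, then $x\in K$.

Let $\mathcal O(C)$ be the family of these languages and $\sup\mathcal O(C)$ its union.

For $X\subseteq N$, let $\sup\mathcal N(X,N)$ be the largest $Y\subseteq X$ that is *normal*, meaning $[Y]\cap N=Y$. The normal languages are exactly the unions of sets $[s]\cap N$, so

$$\sup\mathcal N(X,N)=\{s\in X\mid [s]\cap N\subseteq X\}.\tag{1}$$

For $K\subseteq C$, the operator of [2] is defined by

$$
\begin{aligned}
D(\bar s)&:=\bigcup_{\sigma\in\Sigma}\big([\bar s\cap\overline C\sigma]\cap\overline C\sigma\big),\\
F(K)&:=\{s\in\overline K\mid D(\bar s)\cap\overline M\subseteq\overline K\},\\
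\Omega(K)&:=\sup\mathcal N\big(K\cap F(K),\,N\big).
\end{aligned}
$$

Both $F$ and $\sup\mathcal N(\cdot,N)$ are monotone with respect to inclusion, and hence so is $\Omega$. The sequence to be studied is

$$K_0=C,\qquad K_{j+1}=\Omega(K_j).\tag{2}$$

### B. Characterization by the Operator $\Phi$

To treat (i) and (ii) together we use the standard device of an end marker $\#\notin\Sigma$. For $L\subseteq\Sigma^*$ put $\widehat L:=\overline L\cup L\#$. For $K\subseteq C$ and $r\in\Sigma^*$, the set of symbols *blocked* after $r$ is

$$B_K(r):=\{\sigma\in\Sigma\cup\{\#\}\mid(\exists x\in[r]\cap\overline C)\ \ x\sigma\in\widehat M-\widehat K\}.\tag{3}$$

The operator $\Phi$ keeps the strings that never use a blocked symbol:

$$\Phi(K):=\{s\in K\mid \sigma\notin B_K(r)\text{ for every prefix }r\sigma\text{ of }s\#\}.\tag{4}$$

**Proposition 1.** *Let $K\subseteq C$.*

- *(a) $K$ is $C$-observable if and only if $\Phi(K)=K$.*
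- *(b) $\Phi(K)=F(K)\cap\sup\mathcal N(K,N)$.*

*Consequently $\Phi$ is monotone, $\Omega(K)\subseteq\Phi(K)$, and $\Omega$ fixes every member of $\mathcal O(C)$.*

*Proof.* (a) The equality $\Phi(K)=K$ says that $\sigma\notin B_K(r)$ whenever $r\sigma\in\widehat K$. For $\sigma\in\Sigma$ this is (i), and for $\sigma=\#$ it is (ii).

(b) Since $P(x\sigma)=P(r\sigma)$ is equivalent to $P(x)=P(r)$, for $s\in\overline C$ we have

$$D(\bar s)=\{x\sigma\mid \sigma\in\Sigma,\ r\sigma\le s,\ x\in[r]\cap\overline C\}.\tag{5}$$

So for $s\in K$, the conditions in (4) with $\sigma\in\Sigma$ say that $s\in F(K)$. The remaining condition, $\#\notin B_K(s)$, says that $[s]\cap N\subseteq K$. Now apply (1).

Monotonicity of $\Phi$ follows from (b). So does $\Omega(K)\subseteq\Phi(K)$, because $\Omega(K)$ lies in both $F(K)$ and $\sup\mathcal N(K,N)$. Finally, if $\Phi(K)=K$, then (b) gives $K\subseteq F(K)$ and $\sup\mathcal N(K,N)=K$, whence $\Omega(K)=K$. $\square$

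### C. Comparison of the Two Iterations

Consider the descending sequence

$$L_0=C,\qquad L_{j+1}=\Phi(L_j).\tag{6}$$

**Proposition 2.** *If $L_{J+1}=L_J$, then $K_j=L_J=\sup\mathcal O(C)$ for all $j\ge J$.*

*Proof.* Let $K\in\mathcal O(C)$. The inclusions $K\subseteq K_j\subseteq L_j$ hold for $j=0$. They pass from $j$ to $j+1$ by Proposition 1:

$$K=\Omega(K)\subseteq\Omega(K_j)\subseteq\Phi(K_j)\subseteq\Phi(L_j).$$

Thus $\sup\mathcal O(C)\subseteq K_j\subseteq L_j$ for all $j$. For $j\ge J$ we have $L_j=L_J\in\mathcal O(C)$ by Proposition 1(a), so the three languages coincide. $\square$

## III. Finite Convergence in the Regular Case

In this section we sort strings into finitely many types and show that, in every $L_j$, the continuations of a prefix depend only on its type.

### A. Preliminaries

The *quotient* of $L$ by $s$ is $s^{-1}L:=\{w\mid sw\in L\}$. It is empty unless $s\in\overline L$, and it determines $s^{-1}\overline L$ and $s^{-1}\widehat L$. Let $\|L\|$ be the number of distinct quotients of $L$, that is, its number of Nerode classes. By the Myhill–Nerode theorem [9], $L$ is regular if and only if $\|L\|<\infty$, and it is then recognized by a deterministic automaton with $\|L\|$ states.

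From now on $M$ and $C$ are regular, and $n:=\|M\|\cdot\|C\|$. For $s\in\Sigma^*$ define

$$
\begin{aligned}
q(s)&:=(s^{-1}M,\ s^{-1}C),\\
E(s)&:=\{e\in[s]\cap\overline C\mid e=\epsilon\text{ or }e\text{ ends in an observable event}\},\\
\tau(s)&:=\big(q(s),\ \{q(e)\mid e\in E(s)\}\big).
\end{aligned}
$$

Thus $E(s)$ consists of the strings of $\overline C$ that have just completed the observation $P(s)$. In particular, $E(e)=E(s)$ for $e\in E(s)$. We call $\tau(s)$ the *type* of $s$. Since $q$ takes at most $n$ values, there are at most $n2^n$ types.

Call $K\subseteq C$ *uniform* if

$$s,t\in\overline K,\quad\tau(s)=\tau(t)\quad\Longrightarrow\quad s^{-1}K=t^{-1}K.$$

A uniform language has at most one nonempty quotient for each type, so

$$\|K\|\le n2^n+1.\tag{7}$$

### B. Convergence Result

The key step is the following.

**Proposition 3.** *If $K\subseteq C$ is uniform, then so is $\Phi(K)$.*

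Before proving it, we deduce the main theorem, which is Theorem 1 of [2].

**Theorem 1.** *Let $C\subseteq M$ be regular. Then the sequence $\{K_j\}$ in (2) reaches $\sup\mathcal O(C)$ in finitely many steps and is constant thereafter. Moreover, $\sup\mathcal O(C)$ is regular and*

$$\|\sup\mathcal O(C)\|\le\|M\|\cdot\|C\|\cdot2^{\|M\|\cdot\|C\|}+1.$$

*Proof.* The language $C$ is uniform, because $\tau(s)$ records $s^{-1}C$. By Proposition 3 every $L_j$ is uniform, and so satisfies (7). Only finitely many languages over $\Sigma$ are recognized by automata with at most $n2^n+1$ states. Hence the descending sequence (6) has $L_{J+1}=L_J$ for some $J$. By Proposition 2, $K_j=\sup\mathcal O(C)=L_J$ for all $j\ge J$, and the bound is (7) for $L_J$. $\square$

It remains to prove Proposition 3. We do so through two lemmas.

**Lemma 1.** *If $K\subseteq C$ and $s\in\overline{\Phi(K)}$, then $E(s)\subseteq\overline K$.*

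*Proof.* Let $e\in E(s)$. If $e=\epsilon$, then $e\in\overline K$ because $K$ is nonempty. Otherwise $e=x\sigma$ with $\sigma\in\Sigma_o$. Since $P(s)=P(x)\sigma$, the string $s$ has a prefix $r\sigma$ with $P(r)=P(x)$. This is a prefix of a string of $\Phi(K)$, so $\sigma\notin B_K(r)$. As $x\in[r]\cap\overline C$ and $x\sigma\in\overline C\subseteq\overline M$, definition (3) forces $x\sigma\in\overline K$. $\square$

**Lemma 2.** *Let $K\subseteq C$ be uniform, and let $s,t\in\overline{\Phi(K)}$ have the same type. Then $B_K(sv)=B_K(tv)$ for every $v\in\Sigma^*$.*

*Proof.* Let $\sigma\in B_K(sv)$, and choose $x\in[sv]\cap\overline C$ with $x\sigma\in\widehat M-\widehat K$. Write $x=ey$, where $e$ is the shortest prefix of $x$ with $P(e)=P(s)$. Then $e\in E(s)$ and $P(y)=P(v)$.

Since $\tau(s)=\tau(t)$, there is $f\in E(t)$ with $q(f)=q(e)$. As $E(e)=E(s)$ and $E(f)=E(t)$, the strings $e$ and $f$ have the same type. Both lie in $\overline K$ by Lemma 1, so uniformity gives $e^{-1}K=f^{-1}K$.

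Thus $e$ and $f$ have the same quotient in each of $M$, $C$ and $K$. Replacing $e$ by $f$ gives $fy\in[tv]\cap\overline C$ and $fy\sigma\in\widehat M-\widehat K$. Hence $\sigma\in B_K(tv)$. The reverse inclusion follows by symmetry. $\square$

*Proof of Proposition 3.* Let $s,t\in\overline{\Phi(K)}$ have the same type. Since $s$ is a prefix of a string of $\Phi(K)$, the conditions in (4) hold for all $r\sigma\le s$. Therefore

$$s^{-1}\Phi(K)=\{w\in s^{-1}K\mid\sigma\notin B_K(sv)\text{ for every prefix }v\sigma\text{ of }w\#\},$$

and likewise for $t$. We have $s^{-1}K=t^{-1}K$ by uniformity, and $B_K(sv)=B_K(tv)$ by Lemma 2. Hence $s^{-1}\Phi(K)=t^{-1}\Phi(K)$. $\square$

This completes the proof of Theorem 1. Nothing below is needed for it.

### C. Effective Computability and the Number of Iterations

Part (a) of the next theorem is the case of [2, Theorem 2] that the iteration requires. Part (b) makes Theorem 1 quantitative.

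**Theorem 2.** *Let $C\subseteq M$ be regular.*

- *(a) For regular $K\subseteq C$, a finite automaton for $\Omega(K)$ can be constructed from finite automata for $M$, $C$ and $K$.*
- *(b) $K_j=\sup\mathcal O(C)$ for all $j\ge(|\Sigma|+1)n2^n$.*

*Proof.* (a) For $\sigma\in\Sigma$ put $W_\sigma:=\{x\in\overline C\mid x\sigma\in\overline M-\overline K\}$. By (5) and (1),

$$X:=K\cap F(K)=K-\bigcup_{\sigma\in\Sigma}[W_\sigma]\,\sigma\,\Sigma^*,\qquad\Omega(K)=X-[N-X].$$

The second identity is the familiar formula for supremal normal sublanguages [10]. These expressions use only Boolean operations, prefix closure, right quotient by a letter, concatenation, $P$ and $P^{-1}$. All of these are effective on regular languages [9].

(b) Put $T_j:=\{(\tau(r),\sigma)\mid \sigma\in\Sigma\cup\{\#\},\ r\sigma\in\widehat{L_j}\}$. These sets descend, and $|T_0|\le(|\Sigma|+1)n2^n$. By Proposition 2 it suffices to show that $L_{j+1}\ne L_j$ implies $T_{j+1}\ne T_j$.

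If $L_{j+1}$ is empty, then $T_{j+1}$ is empty and $T_j$ is not. Otherwise a shortest string in $\widehat{L_j}-\widehat{L_{j+1}}$ has the form $r\sigma$ with $r\in\overline{L_{j+1}}$. Since $L_{j+1}$ is uniform, no $r'$ of type $\tau(r)$ has $r'\sigma\in\widehat{L_{j+1}}$. Hence $(\tau(r),\sigma)\in T_j-T_{j+1}$. $\square$

## IV. Extension to Controllability

Let $\Sigma_u\subseteq\Sigma$ be the set of uncontrollable events. A language $K\subseteq C$ is *controllable* if $\overline K\Sigma_u\cap\overline M\subseteq\overline K$. Controllability and $C$-observability are both preserved by unions, directly from their definitions. So the family $\mathcal{CO}(C)$ of sublanguages of $C$ with both properties has a largest member, $\sup\mathcal{CO}(C)$.

For $K\subseteq C$, let $\sup\mathcal C(K)$ be the largest controllable sublanguage of $K$. Let $\Gamma(K)$ be the largest $C$-observable sublanguage of $\sup\mathcal C(K)$. This is the second operator of [2], with the ambient language $C$ held fixed throughout. One more condition in (4) yields [2, Theorem 3], together with an iteration bound.

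**Theorem 3.** *Let $C\subseteq M$ be regular. Then $\Gamma^j(C)=\sup\mathcal{CO}(C)$ for all $j\ge(|\Sigma|+1)n2^n$, and $\|\sup\mathcal{CO}(C)\|\le n2^n+1$.*

*Proof.* For $K\subseteq C$ define

$$\Psi(K):=\{s\in\Phi(K)\mid\bar s\,\Sigma_u\cap\overline M\subseteq\overline K\}.$$

This operator is monotone, satisfies $\Psi(K)\subseteq K$, and has $\mathcal{CO}(C)$ as its set of fixpoints. For $s\in\overline{\Psi(K)}$,

$$s^{-1}\Psi(K)=\{w\in s^{-1}\Phi(K)\mid\bar w\,\Sigma_u\cap s^{-1}\overline M\subseteq s^{-1}\overline K\}.$$

If $K$ is uniform, then by Proposition 3 the right side depends only on $\tau(s)$. So $\Psi$ preserves uniformity. The count in Theorem 2(b) then shows that $\Psi^j(C)$ is constant for $j\ge(|\Sigma|+1)n2^n$. Its final value lies in $\mathcal{CO}(C)$ and satisfies (7).

Next we show that $\Gamma(K)\subseteq\Psi(K)$. By Proposition 1, $\Gamma(K)=\Phi(\Gamma(K))\subseteq\Phi(K)$. Each $s\in\Gamma(K)$ also lies in the controllable language $\sup\mathcal C(K)\subseteq K$, so $\bar s\,\Sigma_u\cap\overline M\subseteq\overline K$.

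Finally, $\Gamma$ is monotone and fixes $\sup\mathcal{CO}(C)$. Induction gives

$$\sup\mathcal{CO}(C)\subseteq\Gamma^j(C)\subseteq\Psi^j(C)$$

for all $j$, with equality throughout once $\Psi^j(C)\in\mathcal{CO}(C)$. $\square$

## V. An Example

The following example shows why we work with $\Phi$: Proposition 3 is false for $\Omega$. Let $a,b,c,d$ be observable and $\beta_1,\beta_2$ unobservable, and take

$$C=\{ac,\ ad,\ \beta_1ad,\ bc,\ bd,\ \beta_2bd\},\qquad M=C\cup\{\beta_1\beta_1\}.$$

Here $N=C$ and $\overline M-\overline C=\{\beta_1\beta_1\}$. Hence $B_C(r)=\{\beta_1\}$ if $P(r)=\epsilon$, and $B_C(r)=\emptyset$ otherwise. In the first step $\Phi$ removes $\beta_1ad$, while $\Omega$ also removes its lookalike $ad$:

$$L_1=\{ac,\ ad,\ bc,\ bd,\ \beta_2bd\},\qquad K_1=\{ac,\ bc,\ bd,\ \beta_2bd\}.$$

Now $\beta_1a\in\overline M-\overline{L_1}$, so $a\in B_{L_1}(\epsilon)$. The second step gives $L_2=\{bc,bd,\beta_2bd\}$, which is $C$-observable. By Proposition 2, $K_2=L_2=\sup\mathcal O(C)$.

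The strings $a$ and $b$ have the same type, because

$$E(a)=\{a,\beta_1a\},\qquad E(b)=\{b,\beta_2b\},\qquad q(a)=q(b),\qquad q(\beta_1a)=q(\beta_2b).$$

As Proposition 3 predicts, $a^{-1}L_1=b^{-1}L_1$. On the other hand,

$$a^{-1}K_1=\{c\}\ne\{c,d\}=b^{-1}K_1,$$

so $K_1$ is not uniform.

The same pair contradicts [2, Proposition 4]. For $j=1$, that proposition asserts that $s^{-1}K_1=t^{-1}K_1$ whenever $s,t\in\overline{K_1}$ satisfy $q(s)=q(t)$ and $q([s]\cap N)=q([t]\cap N)$. These hypotheses hold for $s=a$ and $t=b$, since $[a]\cap N=[b]\cap N=\emptyset$. They also hold with $\overline C$ in place of $N$. The theorem that [2] derives from this proposition is nevertheless true, as Section III shows.

## VI. Conclusions

For regular $C\subseteq M$, we have proved that the iteration of $\Omega$ converges finitely to the supremal relatively observable sublanguage, with the size bound stated in [2]. The proof consists of a comparison of $\Omega$ with $\Phi$ and one invariance property of $\Phi$. The same invariance bounds the number of iterations and, with the ambient language fixed, covers the combination with controllability.
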